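# Sequential Model Averaging Loses the Oracle Rate at Model Size $\sqrt{n/\log n}$ with Independent Gaussian Predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

Lan, Ma, Zhao, Wang and Tsai (2018) gave conditions under which sequential model averaging (SMA) is consistent. We determine how far consistency can be strengthened when the signals are strong. We assume $n$ observations, $p$ independent Gaussian predictors, Gaussian noise of variance $\sigma^2$ and a bounded signal-to-noise ratio. There are $d$ nonzero coefficients, each of size at least $\sigma\sqrt{2\log p/n}$, with $n^{1+a}\le p\le n^{1/a}$ and $n^a\le d\le n^{1-a}$ for a fixed $a>0$.

If $d\gg\sqrt{n/\log n}$, the smallest squared error on the entire SMA path is $\{2+o_p(1)\}\sigma^2d\log(p/d)/n$. No stopping rule can therefore attain the oracle rate $\sigma^2d/n$. An example with random coefficients shows that the threshold cannot be lowered. In the same example, selecting the best model at each step, in place of averaging, attains the oracle rate on both sides of the threshold.

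Section 1 describes the problem, Section 2 states the theorems, and Section 3 compares them with earlier work. The lemmas and proofs are in Sections 4 and 5.

## Section 1: SMA for Less Sparse Models

Consider the model $\mathbf Y=\mathbf X\beta_0+\varepsilon$, where $\mathbf X$ has columns $\mathbf X_1,\dots,\mathbf X_p\in\mathbb R^n$. Let $S$ be the support of $\beta_0$ and let $d=|S|$. SMA starts from $Y_1=\mathbf Y$ and $\widehat\beta^0=0$. At step $k$ it computes, for $1\le j\le p$,

$$
\widehat\beta_{kj}=\frac{\mathbf X_j^\top Y_k}{\|\mathbf X_j\|^2},\qquad
\rho_{kj}=\frac{\mathbf X_j^\top Y_k}{\|\mathbf X_j\|\|Y_k\|},\qquad
q_{kj}=(1-\rho_{kj}^2)^{-n/2}.
$$

The null model has $q_{k0}=\sqrt n\,p$. The weights, which come from the extended BIC of Chen and Chen (2008), and the updates are

$$
w_{kj}=\frac{q_{kj}}{\sum_{i=0}^pq_{ki}},\qquad
\widehat\beta^K_j=\sum_{k=1}^Kw_{kj}\widehat\beta_{kj},\qquad
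Y_{K+1}=\mathbf Y-\mathbf X\widehat\beta^K. \tag{1}
$$

By convention, a perfectly correlated predictor takes all the weight, and a zero residual ends the updates.

Lan et al. (2018) show that, at a fixed step and under a gap condition on the correlations, the largest weight tends to one (their Theorems 1 and 3). They also prove consistency under regularity conditions and an assumption on the weights (their Theorem 5). Their supplement studies less sparse models by simulation, and reports that SMA can take many more than $d$ steps.

A step with weight one fits its predictor without shrinkage. One might therefore hope that SMA estimates strong signals at the *oracle rate* $\sigma^2d/n$ of least squares on $S$. We show that this fails once $d\gg\sqrt{n/\log n}$, under the following conditions. Here $a\in(0,1/2)$ is fixed.

**(C1)** The entries of $\mathbf X$ are independent $N(0,1)$, and $\varepsilon\sim N(0,\sigma^2I)$ is independent of $\mathbf X$.

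**(C2)** $n^{1+a}\le p\le n^{1/a}$ and $n^a\le d\le n^{1-a}$.

**(C3)** $\|\beta_0\|\le\sigma/a$ and $\min_{j\in S}|\beta_{0j}|\ge\sigma\sqrt{2\log p/n}$.

Condition (C1) is the design of Example S1 in Lan et al. (2018). Under it, $\|\widehat\beta^K-\beta_0\|^2$ is also the excess prediction error.

A heuristic for orthogonal designs explains the threshold. A predictor takes nearly all the weight only if its value of $n\rho_{kj}^2$ leads the others by order $\log n$. If $N$ predictors do so in turn, their values sum to order at least $N^2\log n$. A bounded signal-to-noise ratio limits this sum to $O(n)$. Thus only $O(\sqrt{n/\log n})$ predictors are fitted in full. The others are fitted in fractions, and their progress stalls when the null model takes over.

## Section 2: The Lower Bound and a Comparison of Averaging versus Selection

Put $\chi=d\sqrt{\log n/n}$.

**Theorem 1.** *Under Conditions (C1)–(C3), if $\chi\to\infty$, then SMA satisfies*

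$$
\inf_{K\ge0}\|\widehat\beta^K-\beta_0\|^2=\{2+o_p(1)\}\frac{\sigma^2d\log(p/d)}{n}.
$$

The theorem covers every sequence of coefficient vectors allowed by (C3). The infimum includes stopping rules that know $\beta_0$, as well as arbitrarily long runs. The next example shows that the order of the threshold is optimal.

**Example 1:** Fix $S$ and let $\beta_{0j}=U_j/\sqrt d$ for $j\in S$. The $U_j$ and $\sigma^2$ are independent and uniform on $[1,2]$. Given these variables, generate the data as in (C1). Under (C2), every realization satisfies (C3) for large $n$.

We stop as soon as the null model would receive half of the weight:
$$\widehat K=\min\{K\ge0:w_{K+1,0}\ge1/2\}.$$

**Theorem 2.** *In Example 1, under Condition (C2), SMA satisfies*

$$
\|\widehat\beta^{\widehat K}-\beta_0\|^2=O_p\{(1+\chi^2\log n)\,d/n\}.
$$

*In particular, the error is $o_p\{d\log(p/d)/n\}$ if $\chi\to0$, and it is $O_p(d/n)$ if $d=O(\sqrt n/\log n)$.*

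To isolate the effect of averaging, define *sequential model selection* (SMS) by giving weight one in (1) to the index $j\in\{0,\dots,p\}$ with the largest $q_{kj}$. This is componentwise $L_2$-boosting with unit steps, halted when the null model wins.

**Theorem 3.** *In Example 1, under Condition (C2), SMS satisfies $\|\widehat\beta^{\widehat K}-\beta_0\|^2=O_p(d/n)$, with no restriction on $\chi$.*

In Example 1 with $\chi\to\infty$, optimally stopped averaging is thus worse than selection by a factor of order at least $\log p$. The two procedures use the same candidates and the same BIC scores.

**Remark 1.** Theorems 2 and 3 concern Example 1, not all coefficient vectors. We do not treat correlated predictors or superpolynomial $p$, and we do not find the limiting error when $\chi$ tends to a positive constant. The favorable simulations in Tables S1 and S2 of Lan et al. (2018) use signals too weak for (C3), so they do not conflict with Theorem 1.

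## Section 3: Comparison with Earlier Results

The value $2\sigma^2d\log(p/d)/n$ is the minimax level over $d$-sparse vectors under Gaussian designs (Su and Candès, 2016). A minimax bound does not imply Theorem 1, because a procedure can do much better at strong signals, as Theorem 3 shows.

The closest lower bounds are those of Bellec (2018) for the lasso and other convex penalized estimators. There, a large penalty biases the strong coefficients and a small penalty admits noise. Our proof has the same division, with the number of steps in place of the penalty. Bellec's arguments use the optimality conditions of a convex program, which are not available for the iterates (1).

For orthogonal designs, boosting with vanishing step size gives soft thresholding (Efron et al., 2004; Bühlmann and Yu, 2006). Bühlmann (2006) proves consistency of $L_2$-boosting, and Su, Li and Liu (2026) study the risk and early stopping of its continuous flow. Tiomoko (2026) relates averaging of randomized learners to a smaller learning rate. In these works the user chooses the step size or the amount of averaging. In SMA both depend on the data, and the threshold results from this dependence. Cui and Yang (2026) compare the oracle risks of averaging and selection, whereas we compare two specific sequential algorithms.

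We know of no earlier bound like Theorem 1 for SMA, or of an earlier identification of its threshold.

## Section 4: Useful Lemmas

By scale equivariance, take $\sigma=1$. Fix $0<\eta\le a/100$ and put

$$
\omega=n^\eta,\qquad \mu=C_0\sqrt{\log n/n},\qquad \lambda(m)=\sqrt{2\log(p/m)},
$$

where $C_0=C_0(a)$ is large. Then $\omega^{100}\le d\le n\omega^{-100}$, and $\omega$ dominates every power of $\log n$. Throughout, $n$ is large. The constants $c,C>0$ may depend on $a$ and $\eta$ and may change between occurrences.

Let $x_j=\mathbf X_j/\|\mathbf X_j\|$, $X=(x_1,\dots,x_p)$, $\Gamma=X^\top X-I$ and $\xi=X^\top\varepsilon$. The scaled error before step $k$ is
$$e_{kj}=\|\mathbf X_j\|(\beta_{0j}-\widehat\beta^{k-1}_j),$$
so that $Y_k=Xe_k+\varepsilon$. Split each score into its own part and the interference from other predictors:

$$
z_k=X^\top Y_k=y_k+\kappa_k,\qquad y_k=e_k+\xi,\qquad\kappa_k=\Gamma e_k .
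$$

Also write

$$
v_{kj}=w_{kj}z_{kj},\quad M_k=\|z_k\|_\infty,\quad D_k=\|Xe_k\|,\quad W_k=1-w_{k0},\quad Q_k=\sum_{j=1}^pw_{kj}z_{kj}^2 .
$$

Then $e_{k+1}=e_k-v_k$, and hence

$$
y_{k+1,j}=(1-w_{kj})y_{kj}-w_{kj}\kappa_{kj}=(1-w_{kj})z_{kj}-\kappa_{kj}. \tag{2}
$$

Since $\|Xv_k\|^2\le\|v_k\|_1^2\le Q_k$, we also have

$$
\|Y_{k+1}\|^2\le\|Y_k\|^2-Q_k, \tag{3}
$$

which is Theorem 2 of Lan et al. (2018).

Finally, let $F(\rho)=\sum_{j=1}^p(1-\rho_j^2)^{1-n/2}$, $u_0=\varepsilon/\|\varepsilon\|$ and $r=X^\top u_0$. Let $\bar r$ be $r$ with each coordinate clipped at $\pm\lambda(n\omega^2)/\sqrt n$.

**Lemma 1.** *Under Conditions (C1)–(C3), the following hold on an event $\mathcal E$ whose probability tends to one, uniformly in $\beta_0$.*

*(i) The numbers $\|\mathbf X_j\|^2/n$ and $\|\varepsilon\|^2/n$ are within $\mu$ of one, $\|Y_1\|\le C\sqrt n$, and $\|\xi\|_\infty\le C\sqrt{\log n}$. Moreover, $\|\Gamma_{AA}\|_{\rm op}\le\mu\sqrt{|A|/2}$ whenever $|A|\le2\mu^{-2}$.*

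*(ii) We have $\sum_je^{\xi_j^2/2}\le p\log n$ and $\|\xi_S\|^2\le2d$. For every $m\in[d,n]$, at least $m\omega^{-1/2}$ indices satisfy $|\xi_j|\ge\lambda(m)+2$.*

*(iii) We have $\|r-\bar r\|\le\omega^2$ and $F(\bar r)\le(1-c)\inf_{\|u\|=1}F(X^\top u)$.*

We record several consequences on $\mathcal E$. Following Candès, Romberg and Tao (2006), sort a vector $v$ by magnitude and split it into blocks of size $N$. The Euclidean norms of the blocks sum to at most $\|v\|+\|v\|_1/\sqrt N$. Thus, for integers $1\le N\le\mu^{-2}$,

$$
|u^\top\Gamma v|\le\mu\sqrt N\Big(\|u\|+\frac{\|u\|_1}{\sqrt N}\Big)\Big(\|v\|+\frac{\|v\|_1}{\sqrt N}\Big). \tag{4}
$$

Taking $u=v$ and $N=\lfloor\mu^{-2}/16\rfloor$ gives

$$
\|v\|\le2\|Xv\|+5\mu\|v\|_1. \tag{5}
$$

Since $|\Gamma_{ij}|\le\mu$,

$$
|z_{k+1,j}|\le(1-w_{kj})|z_{kj}|+\mu\|v_k\|_1. \tag{6}
$$

Both SMA and SMS satisfy $w_{kj}\le q_{kj}/q_{ki}$ for $0\le i,j\le p$. As a function of $z_{kj}^2$, the quantity $\log q_{kj}$ has derivative

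$$
\frac{n}{2(\|Y_k\|^2-z_{kj}^2)}\ge c. \tag{7}
$$

This gives two facts. The first needs only $\|Y_1\|\le C\sqrt n$.

**(F1)** If $M_k\ge\omega/6$, then the null model and each $j$ with $|z_{kj}|\le0.9M_k$ have weight at most $e^{-\omega}$. Consequently $Q_k\ge0.8M_k^2$.

**(F2)** If $D_k\le2\sqrt n\,\omega^{-14}$, then $\|Y_k\|^2=n\{1+O(\omega^{-14})\}$. Hence $\log q_{kj}=z_{kj}^2/2+o(1)$, uniformly over $|z_{kj}|\le\omega^3$.

The remaining lemmas are deterministic statements on $\mathcal E$. Lemma 2 bounds interference along any path, including one that depends on the data. Lemmas 3–5 describe three successive stages of the algorithm.

**Lemma 2.** *Let $1\le m\le n\omega^{-30}$ and $T>0$. Suppose that a finite sequence $f_1,f_2,\ldots\in\mathbb R^p$ satisfies*
$$\max_i\|f_i\|\le\sqrt m\,T,\qquad \|f_1\|_1+\sum_i\|f_{i+1}-f_i\|_1\le mT.$$
*Then at most $m\omega^{-9}$ indices $j$ have $\max_i|(\Gamma f_i)_j|>\omega^{-10}T$.*

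**Lemma 3.** *For SMA or SMS, let $k_0=\min\{k:D_k\le\omega\sqrt d\}$. There is a set $B_1$ with $|B_1|\le d\omega^{-8}$ such that:*

*(i) $k_0\le Cd\log n$, $\sum_{k<k_0}M_k^2\le Cn$ and $\sum_{k<k_0}\|v_k\|_1\le C\sqrt{nd}$;*

*(ii) for $k<k_0$, we have $M_k\ge\omega/6$, and $|\kappa_{kj}|\le6\omega^{-9}M_k$ for $j\notin B_1$;*

*(iii) for $k\le k_0$, we have $\|e_k\|\le C\sqrt n$ and $\sum_{j\notin S\cup B_1}|e_{kj}|\le1/n$; also $\|e_{k_0}\|_1\le5\omega d$.*

**Lemma 4.** *For SMA or SMS, let $d\le m\le n\omega^{-30}$ and $K_m=\lfloor\sqrt n\,m\rfloor$. There is a set $B_2$, depending on $m$, with $|B_2|\le m\omega^{-9}$, for which the following hold whenever $k_0\le k\le K_m$. Write $B=B_1\cup B_2$.*

*(i) $D_k\le2\omega\sqrt m$, $\|e_k\|\le7\omega\sqrt m$, $\|e_k\|_1\le11\omega m$, and $|\kappa_{kj}|\le\omega^{-7}$ for $j\notin B_2$. In particular, (F2) applies.*

*(ii) The sums of $Q_l$, of $W_l$ and of $\|v_l\|_1$ over $k_0\le l<k$ are each at most $3\omega^2m$.*

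*(iii) If $m=d$, $k\le\sqrt n\,d/\omega$ and $M_k\le\omega$, then $\|e_k\|^2=\sum_{j\in S\setminus B}e_{kj}^2+o(d)$.*

*(iv) For SMA, if $k\ge\omega^3m$ and $j\notin B_2$, then $|y_{kj}|\le\lambda(k/\sqrt n)+1$.*

**Lemma 5.** *For SMA, $\|e_k\|^2\ge\omega d$ for every $k\ge K^\dagger:=\lfloor n^{3/2}\omega^{-30}\rfloor$.*

**Proof of Lemma 1.** The singular values of $\mathbf X_A$ lie within $\sqrt{|A|}+t$ of $\sqrt n$, except with probability $2e^{-t^2/2}$ (Davidson and Szarek, 2001). Take $t^2=6|A|\log p$, use a union bound, and normalize the columns. This proves the bound on $\Gamma_{AA}$. The rest of (i) follows from Gaussian and chi-squared tail bounds.

For a unit vector $u$ independent of $X$, the variables $t_j=\sqrt n\,x_j^\top u$ are independent and satisfy $P(|t_j|>t)\le2e^{-t^2/2}$. Their density is proportional to $(1-t^2/n)^{(n-3)/2}$. It therefore equals $\{1+o(1)\}(2\pi)^{-1/2}e^{-t^2/2}$, uniformly on $|t|\le\log n$.

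For $u=u_0$, we have $\xi_j=\{1+O(\mu)\}t_j$. Since $\mathbb E[e^{t_j^2/2};|t_j|\le C\sqrt{\log n}]=O(\sqrt{\log n})$, Markov's inequality gives the first claim in (ii). Chebyshev's inequality gives the second. The expected number of indices with $|t_j|\ge\lambda(m)+3$ is $mn^{-o(1)}$. Chernoff's bound and a union bound over integer $m$ then give the third.

For (iii), the tail bound yields $\mathbb E\|r-\bar r\|^2\le C(p/n)e^{-\lambda(n\omega^2)^2/2}=C\omega^2$, which proves the first claim.

For $i=1,2$, let $F_i(u)$ be $F$ evaluated at $X^\top u$ clipped at $\pm\lambda(n\omega^i)/\sqrt n$. For fixed $u$, its summands are independent, lie in $[1,2p/(n\omega)]$, and have mean $\{1+o(1)\}\sqrt{2/\pi}\,\lambda(n\omega^i)$. By Chernoff's bound, a relative deviation of $1/\log n$ has probability at most $2\exp(-cn\omega/\log^2n)$. The Lipschitz constant of $F_i$ is polynomial in $n$. A net of $\exp(Cn\log n)$ points thus gives
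$$F_i(u)=\{1+o(1)\}\sqrt{2/\pi}\,p\,\lambda(n\omega^i)$$
uniformly on the sphere. Now use $F(X^\top u)\ge F_1(u)$, $F(\bar r)=F_2(u_0)$ and $\lambda(n\omega^2)\le(1-c)\lambda(n\omega)$. ∎

**Proof of Lemma 2.** Suppose that $t\ge4\mu\|v\|$ and $x:=(4\mu\|v\|_1/t)^2\le\mu^{-2}-1$. Then at most $x$ coordinates of $\Gamma v$ exceed $t$ in absolute value. Otherwise, choose $N=\lfloor x\rfloor+1$ of them and let $u$ carry their signs. Inequality (4) would give $t<2\mu\|v\|+2\mu\|v\|_1/\sqrt N\le t$.

Put $L=\lceil\log_2n\rceil$ and $t=\omega^{-10}T/(2L+2)$. For $0\le l\le L$, cut the polygonal path $0,f_1,f_2,\ldots$ into $2^l$ arcs of equal $\ell_1$ length. The chord $v$ of each arc has $\|v\|\le2\sqrt m\,T$ and $\|v\|_1\le2^{-l}mT$. The preceding observation applies with $x\le C4^{-l}m\omega^{-10}\log^3n$. Summing over all chords gives at most $m\omega^{-9}$ exceptional indices.

Each $f_i$ is a sum of at most one chord from each level and a remainder of $\ell_1$ norm at most $mT/n$. At a nonexceptional index, therefore,
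$$|(\Gamma f_i)_j|\le(L+1)t+\mu mT/n\le\omega^{-10}T.\qquad∎$$

**Proof of Lemma 3.** Let $B^{(k)}$ consist of the indices with $|\kappa_{lj}|>\omega^{-9}D_l/\sqrt d$ for some $1\le l\le k$. We prove by induction on $k<k_0$ that

$$
\begin{gathered}
M_k\ge D_k/(6\sqrt d),\qquad D_{k+1}^2\le D_k^2-M_k^2/2,\\
|B^{(k)}|\le d\omega^{-8},\qquad w_{kj}\le e^{-\omega}\quad(j\notin S\cup B^{(k)}).
\end{gathered} \tag{8}
$$

Let $k\le k_0$, and suppose that (8) holds at earlier steps. Each of them multiplies $D_l^2$ by at most $1-1/(72d)$. Since $D_1\le C\sqrt n$, we obtain $k\le Cd\log n$. The $\ell_1$ norm of $e_k$ outside $S\cup B^{(k-1)}$ is at most $Ckp\sqrt n\,e^{-\omega}\le1/n$. Hence $\|e_k\|_1\le\sqrt{2d}\,\|e_k\|+1/n$, and (5) yields

$$
\|e_k\|\le3D_k+1/n,\qquad\|e_k\|_1\le5\sqrt d\,\max(D_k,1). \tag{9}
$$

If $k<k_0$, then
$$D_k^2=e_k^\top(z_k-\xi)\le5\sqrt d\,D_k(M_k+\|\xi\|_\infty).$$
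Thus $M_k\ge D_k/(6\sqrt d)\ge\omega/6$. By (F1),
$$D_{k+1}^2\le D_k^2-Q_k+2M_k\|\xi\|_\infty\le D_k^2-M_k^2/2.$$
These first two claims of (8) imply, for $l\le k$,

$$
\|v_l\|_1\le M_l\le24\sqrt d\,(D_l-D_{l+1}). \tag{10}
$$

Divide the steps $l\le k$ into $O(\log n)$ consecutive blocks of the form $D/2<D_l\le D$. By (9) and (10), Lemma 2 applies to each block with $m=d$ and $T=29D/\sqrt d$. This gives $|B^{(k)}|\le d\omega^{-8}$. For $j\notin S\cup B^{(k)}$,
$$|z_{kj}|\le1/n+\|\xi\|_\infty+6\omega^{-9}M_k\le0.9M_k,$$
so (F1) completes the induction. The lemma follows from (8)–(10) with $B_1=B^{(k_0-1)}$. ∎

**Proof of Lemma 4.** STEP I. We prove (i) and (ii) by induction. Now let $B^{(k)}$ consist of the indices with $|\kappa_{lj}|>\omega^{-7}$ for some $k_0\le l\le k$. Assume the norm bounds in (i) at earlier steps, and assume $|B^{(k-1)}|\le m\omega^{-9}$. The set $A=S\cup B_1\cup B^{(k-1)}$ then has at most $2m$ elements.

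For $j\notin A$, Lemma 3(iii) and (2) give $|y_{lj}|\le|\xi_j|+\omega^{-7}$ for $k_0\le l\le k$. For $l<k$, it follows that $|z_{lj}|\le|\xi_j|+2\omega^{-7}$. By (F2), $w_{lj}\le2e^{\xi_j^2/2}/(\sqrt n\,p)$. Lemma 1(ii) now gives

$$
\sum_{j\notin A}|e_{kj}|\le kn^{-1/2}\log^2n,\qquad\max_{j\notin A}|e_{kj}|\le\log n. \tag{11}
$$

Thus $\|e_k\|_1\le\sqrt{2m}\,\|e_k\|+m\log^2n$. By (5),
$$\|e_k\|\le3D_k+\sqrt m,\qquad \|e_k\|_1\le5\sqrt m\,D_k+\omega m.$$
Sum (3), using $\|Y_l\|^2=D_l^2+2\xi^\top e_l+\|\varepsilon\|^2$. We obtain

$$
\sum_{l=k_0}^{k-1}Q_l+D_k^2\le D_{k_0}^2+2\|\xi\|_\infty(\|e_{k_0}\|_1+\|e_k\|_1)\le2\omega^2m+D_k^2/2 .
$$

This proves the norm bounds in (i), and shows that $\sum Q_l\le2\omega^2m$.

If $|z_{lj}|\le1$, then $w_{lj}\le2/(\sqrt n\,p)$. Such pairs $(l,j)$ have total weight at most $2m$. All other pairs satisfy $w_{lj}\le|v_{lj}|\le w_{lj}z_{lj}^2$. This proves (ii). Lemma 2 with $T=\omega^3$ now gives $|B^{(k)}|\le m\omega^{-9}$, which closes the induction. Set $B_2=B^{(K_m)}$.

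STEP II. Under the assumptions of (iii), (11) gives $\sum_{j\notin S\cup B}e_{kj}^2\le d\omega^{-1}\log^3n=o(d)$. On $B$, use $e_k=z_k-\xi-\kappa_k$. We have $\|(z_k-\xi)_B\|\le2\omega\sqrt{|B|}=o(\sqrt d)$. Inequality (4) with $N=d$ gives $\|(\kappa_k)_B\|\le C\mu\omega d=o(\sqrt d)$. This proves (iii).

STEP III. For (iv), put $\lambda=\lambda(k/\sqrt n)$, which is of order $\sqrt{\log n}$. Suppose that $|y_{kj}|>\lambda+1$. By (2), the same inequality holds at every $l\in[k_0,k]$, and so $|z_{lj}|\ge\lambda+1/2$. Since $q_{lj}$ increases with $|z_{lj}|$, (F2) gives

$$
w_{lj}=\frac{w_{l0}\,q_{lj}}{\sqrt n\,p}\ge\frac{w_{l0}\,e^{\lambda/2}}k .
$$

By (ii), $\sum_{l=k_0}^{k-1}w_{l0}\ge k/2$. By (2), $|y_{l+1,j}|\le(1-w_{lj}/2)|y_{lj}|$. Hence $|y_{kj}|\le C\sqrt n\exp(-e^{\lambda/2}/4)=o(1)$, a contradiction. ∎

**Proof of Lemma 5.** Lemma 4 with $m=d$ provides a step $k_1\in[k_0,k_0+4\omega^3d]$ such that
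$$W_{k_1}\le1/\omega,\qquad D_{k_1}\le2\omega\sqrt d,\qquad\|e_{k_1}\|\le7\omega\sqrt d.$$
Write $u_k=Y_k/\|Y_k\|$, $\rho_k=X^\top u_k$ and $Z_k=\sum_{i=0}^pq_{ki}$. The function $F$ is convex, and

$$
\nabla F(\rho_k)=(n-2)Z_kv_k/\|Y_k\|. \tag{12}
$$

STEP I. We show that $F(\rho_k)\le2\sqrt n\,p/\omega$ for all $k\ge k_1$. This holds at $k_1$, because $F(\rho_k)\le\sum_{j\ge1}q_{kj}=\sqrt n\,p\,W_k/(1-W_k)$.

Suppose that it holds at $k$. Then $n\|\rho_k\|_\infty^2\le C\log n$, $F(\rho_k)\ge W_kZ_k/2$ and $W_k\le4/\omega$. The vector $g=Xv_k/\|Y_k\|$ satisfies

$$
g^\top u_k\ge0,\qquad\|g\|\le CW_k\sqrt{\log n/n}. \tag{13}
$$

Let $g_\perp$ be the part of $g$ orthogonal to $u_k$. By (3) and (13), $u_{k+1}=\alpha(u_k-g)$ with $1\le\alpha\le2$. Therefore

$$
u_{k+1}-u_k=-\alpha g_\perp-\{1-(1-\alpha^2\|g_\perp\|^2)^{1/2}\}u_k .
$$

In particular, $g^\top(u_{k+1}-u_k)\le-\|g_\perp\|^2$ and $\|u_{k+1}-u_k\|\le4\|g_\perp\|$.

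On the segment from $\rho_k$ to $\rho_{k+1}$, each $n\rho_j^2$ changes by $O(\omega^{-1}\log n)$. The second derivative of the $j$th summand of $F$ is thus at most $Cq_{kj}\,n\log n$ there. Taylor's formula and (12) give

$$
F(\rho_{k+1})-F(\rho_k)\le Z_k\|g_\perp\|^2\{-(n-2)+CW_kn\log n\}\le0 .
$$

STEP II. For $k\ge k_1$, convexity, (12) and Lemma 1(iii) give

$$
v_k^\top(\rho_k-\bar r)\ge\frac{\|Y_k\|\{F(\rho_k)-F(\bar r)\}}{(n-2)Z_k}\ge\frac{c\,\|Y_k\|W_k}n .
$$

Also $\|u_k-g\|\le1-g^\top u_k+\|g\|^2/2$, so
$$v_k^\top\rho_k\le\|Y_k\|-\|Y_{k+1}\|+\|Y_k\|\|g\|^2/2.$$
By (13), the last term is $o(\|Y_k\|W_k/n)$, uniformly in $k$.

Fix $k\ge K^\dagger$ and put $V=e_{k_1}-e_k$. Summation yields

$$
\|Y_{k_1}\|-\|Y_k\|-\bar r^\top V\ge\frac cn\sum_{l=k_1}^{k-1}\|Y_l\|W_l\ge c\sqrt n\,\omega^{-30}.
$$

The last inequality uses $W_l\ge1/(1+\sqrt n)$ and the bound $\|Y_l\|\ge\sqrt n/2$ for $l\le K^\dagger$, which follows from Lemma 4(i). On the other hand,
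$$r^\top V=u_0^\top(Y_{k_1}-Y_k)\ge\|Y_{k_1}\|-2D_{k_1}-\|Y_k\|.$$
Since $\omega\sqrt d\le\sqrt n\,\omega^{-49}$, adding these inequalities gives $(r-\bar r)^\top V\ge c\sqrt n\,\omega^{-30}$. By Lemma 1(iii), $\|V\|\ge c\sqrt n\,\omega^{-32}$. Hence $\|e_k\|^2\ge cn\omega^{-64}\ge\omega d$. ∎

## Section 5: Proofs of Theorems 1–3

**Proof of Theorem 1:** We work on $\mathcal E$. Steps I and II count the predictors that receive a large weight. Step III shows that the other relevant predictors remain underfitted. Step IV treats long runs, and Step V gives the matching upper bound.

STEP I. Call a step $k<k_0$ *full* if some predictor has weight greater than $1-\omega^{-1/2}$. Set $M_*^2=\chi^{2/3}n/d$, which is $o(n)$. By Lemma 3(i), at most $Cn/M_*^2$ steps before $k_0$ have $M_k>M_*$.

Consider a full step with $M_k\le M_*$ and leading index $j$. Since $\|Y_k\|^2\ge\|Y_{k_0}\|^2\ge n/2$, the derivative (7) is bounded above by a constant. For $i\ne j$ we have $q_{kj}/q_{ki}\ge\omega^{1/2}/2$, and hence $M_k^2-z_{ki}^2\ge c\log n$. The leader satisfies $(1-w_{kj})|z_{kj}|\le M_k/2$, with $M_k\ge\omega/6$. Thus (6) gives

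$$
M_{k+1}\le M_k-c(\log n)/M_*+\mu\|v_k\|_1 .
$$

At every other step, $\min(M_k,M_*)$ increases by at most $\mu\|v_k\|_1$. Sum the changes in this quantity and apply Lemma 3(i). The number of full steps is at most

$$
\frac{Cn}{M_*^2}+\frac{CM_*(M_*+\mu\sqrt{nd})}{\log n}\le Cd\chi^{-2/3}=o(d). \tag{14}
$$

STEP II. Apply Lemma 4 with $m=\omega d$, and put $\lambda=\lambda(\omega^2d)$. Call a step $k_0\le k<K_m$ *heavy* if some predictor has weight greater than $1/\lambda$. By (F1) and Lemma 4(ii), at most $4d/\omega$ steps in this range have $M_k>\omega^2$.

Let $\Phi_k=\log\sum_{j=1}^pe^{z_{kj}^2/2}$, which is nonnegative. If $\Phi_k\le\omega^4$, then $M_k\le\sqrt2\,\omega^2$, and (6) gives

$$
\Phi_{k+1}\le\log\sum_{j=1}^pe^{(1-w_{kj})z_{kj}^2/2}+2\omega^2\mu\|v_k\|_1. \tag{15}
$$

A heavy step with $M_k\le\omega^2$ has $\Phi_k\le\omega^4$. At such a step, choose $j$ with $w_{kj}>1/\lambda$. By (F2), this index contributes a fraction at least $1/(2\lambda)$ of $e^{\Phi_k}$. Also $q_{kj}\ge p$, so $z_{kj}^2\ge\lambda^2$ and $e^{-w_{kj}z_{kj}^2/2}\le1/2$. The logarithm in (15) is therefore at most $\Phi_k-1/(4\lambda)$.

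Summing the changes in $\min(\Phi_k,\omega^4)$ bounds the number of these steps by
$$4\lambda(\omega^4+6\omega^5\mu d)\le d/\omega.$$
Hence there are at most $5d/\omega$ heavy steps. At most $5\lambda d/\omega=o(d)$ predictors receive weight above $1/\lambda$ during this stage.

STEP III. Remove from $S$ the leaders of full steps, the predictors counted in Step II, the set $B$, and the indices with $|\xi_j|>\sqrt\lambda$. By the preceding bounds and $\|\xi_S\|^2\le2d$, only $o(d)$ indices are removed. Fix a remaining $j$. Condition (C3) gives $|y_{1j}|\ge\lambda$.

We claim that each step $k<K_m$ satisfies

$$
|y_{k+1,j}|\ge\lambda-2\qquad\text{or}\qquad|y_{k+1,j}-y_{kj}|\le\frac{2\lambda}{\sqrt n\,\omega^2d}. \tag{16}
$$

Suppose first that $k<k_0$. If $|z_{kj}|>0.9M_k$, then (2) and Lemma 3(ii) give
$$|y_{k+1,j}|\ge(0.9\omega^{-1/2}-6\omega^{-9})M_k\ge\lambda.$$
Otherwise (F1) gives the second alternative.

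Suppose next that $k\ge k_0$. If $|z_{kj}|>\lambda$, then (2) gives $|y_{k+1,j}|\ge\lambda-1-\omega^{-7}$. Otherwise (F2) gives $|v_{kj}|\le2\lambda e^{\lambda^2/2}/(\sqrt n\,p)$, which is the second alternative.

The changes of the second kind sum to at most $2\lambda/\omega<1$. Thus $|y_{kj}|\ge\lambda-3$ and $|e_{kj}|\ge\lambda-3-\sqrt\lambda$ for all $k\le K_m$. Consequently,

$$
\min_{k\le K_{\omega d}}\|e_k\|^2\ge\{1-o(1)\}\,d\,\lambda(\omega^2d)^2. \tag{17}
$$

STEP IV. For $K_{\omega d}<k\le K^\dagger$, take $m=k/\sqrt n$. By Lemmas 1(ii) and 4(iv), at least $m(\omega^{-1/2}-\omega^{-9})$ indices satisfy both $|\xi_j|\ge\lambda(m)+2$ and $|y_{kj}|\le\lambda(m)+1$. Each has $|e_{kj}|\ge1$, so $\|e_k\|^2\ge\omega^{1/2}d/2$. Together with Lemma 5, this extends (17) to all $k\ge1$.

STEP V. Take $m=d$. By (F1) and Lemma 4(ii), at most $4d$ steps in $[k_0,K_d)$ have $M_k>\omega$. Hence some $k\in[\sqrt n\,d/(2\omega),\sqrt n\,d/\omega]$ has $M_k\le\omega$. At this step, Lemma 4(iii)–(iv) and $\|\xi_S\|^2\le2d$ give

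$$
\|e_k\|^2\le\{1+o(1)\}\,d\,\lambda\big(d/(2\omega)\big)^2. \tag{18}
$$

Both squared thresholds in (17) and (18) are within $4\eta\log n$ of $2\log(p/d)$, and $\log(p/d)\ge2a\log n$. Moreover, $\|e_k\|^2=\{1+o(1)\}n\|\widehat\beta^{k-1}-\beta_0\|^2$ uniformly in $k$. Since $\eta$ can be arbitrarily small, the theorem follows. ∎

**Proof of Theorem 2:** We show that most relevant predictors receive negligible weight until a single step fits them almost exactly. To do so, we compare SMA with a run that omits one predictor. Such leave-one-out comparisons are familiar in the analysis of iterative methods; see Ma et al. (2020). Here the comparison must allow each step to amplify the discrepancy between the two runs.

Conditionally on $(\beta_0,\sigma)$, apply the lemmas to $\mathbf Y/\sigma$ with $m=d$. Since $1\le\sigma^2\le2$, returning to the original scale changes only constants.

STEP I. Put $\hat k=\widehat K+1$. On $\mathcal E$, (F1) and Lemma 4(ii) give $k_0\le\hat k\le k_0+6\omega^2d+1$. Since $w_{\hat k0}\ge1/2$, every $q_{\hat kj}$ is at most $2\sqrt n\,p$. Hence $M_{\hat k}\le C\sqrt{\log n}$. Lemma 4 then yields

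$$
\|e_{\hat k}\|^2\le Cd+2\sum_{j\in S\setminus B}y_{\hat kj}^2,\qquad y_{\hat kj}^2\le C\log n\quad(j\notin B). \tag{19}
$$

We also have

$$
|y_{\hat kj}|\le|y_{kj}|+1\qquad(j\notin B,\ k\le\hat k). \tag{20}
$$

If $|y_{kj}|>\log n$, this follows from (19). Otherwise, Lemma 3(ii) and (F1) show inductively that $j$ has weight at most $e^{-\omega}$ at each remaining step before $k_0$. From $k_0$ onward, (2) gives $|y_{l+1,j}|\le\max(|y_{lj}|,C\omega^{-7})$. This proves (20).

STEP II. Fix $j\in S$ and define

$$
b=\beta_{0j},\qquad\tau^2=\sigma^2+b^2,\qquad\zeta=b\mathbf X_j+\varepsilon,\qquad G=\{\sigma\mathbf X_j-(b/\sigma)\varepsilon\}/\tau .
$$

The vectors $\zeta/\tau$ and $G$ are independent standard Gaussian vectors, independent of $(b,\sigma)$. Furthermore,

$$
x_j=\frac{G+\gamma\zeta}{\|G+\gamma\zeta\|},\qquad\gamma=\frac b{\tau\sqrt{\tau^2-b^2}}. \tag{21}
$$

Let $\mathcal F$ be generated by $\tau$, $\zeta$ and $(\mathbf X_i,\beta_{0i})_{i\ne j}$. The response $\mathbf Y$ is $\mathcal F$-measurable. When $1+4/d\le\tau^2\le2$, the conditional law of $b$ given $(\mathcal F,G)$ is uniform on $\mathcal I=[d^{-1/2},2d^{-1/2}]$.

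Run the algorithm without predictor $j$, keeping $q_{k0}=\sqrt n\,p$, and mark its quantities with primes. This run is $\mathcal F$-measurable. Put $s=\sqrt{n/d}$ and $\bar k=\min\{k:M_k'\le s/2\}$.

Let $\mathcal G_0\in\mathcal F$ be the event that $1+4/d\le\tau^2\le2$, $\|\mathbf Y\|\le C\sqrt n$, and

$$
\big|\|\zeta\|^2/(n\tau^2)-1\big|\le\mu,\qquad\max_{i\ne j}\|\mathbf X_i\|\le2\sqrt n,\qquad\max_{i\ne j}|x_i^\top\zeta|\le C\sqrt{\log n}.
$$

On $\mathcal G_0$, (3) and (F1) give $\sum_{k<\bar k}M_k'^2\le Cn$. Hence $\bar k\le Cd$ and $\sum_{k<\bar k}M_k'\le C\sqrt{nd}$. For $k\le\bar k$, the vector $Y_k'-\zeta$ is therefore a combination of the $x_i$, $i\ne j$, whose coefficients have $\ell_1$ norm at most $C\sqrt{nd}$. It follows that

$$
\zeta^\top Y_k'=\{1+o(1)\}n\tau^2\qquad(k\le\bar k). \tag{22}
$$

Let $\mathcal G\subset\mathcal G_0$ require in addition that $|\|G\|^2/n-1|\le\mu$, and that $|G^\top\zeta|$ and $\max_{k\le\bar k}|G^\top Y_k'|$ are at most $C\sqrt{n\log n}$. This event is determined by $(\mathcal F,G)$. The restriction on $\tau$ fails with probability at most $8/d$, so Gaussian tail bounds give $P(\mathcal G^c)\le C/d$.

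Using (21), regard $\psi_k(b)=x_j^\top Y_k'$ as a function of $b$. On $\mathcal G$, direct differentiation and (22) show that

$$
\psi_k(b)=\{1+o(1)\}\sqrt n\,b,\qquad\partial_b\psi_k(b)=\{1+o(1)\}\sqrt n, \tag{23}
$$

uniformly over $b\in\mathcal I$ and $k\le\bar k$. In particular, $k^*=\min\{k:M_k'\le\psi_k(b)\}$ satisfies $k^*\le\bar k$.

STEP III. Put $\delta=C_1(\log n)/s$, with $C_1$ large. Call $b$ *separated* if

$$
M_k'-\psi_k(b)\ge(k^*-k)\delta\quad(k<k^*),\qquad\psi_{k^*}(b)-M_{k^*}'\ge\delta. \tag{24}
$$

Extend each $\psi_k$ continuously to $\mathbb R$, with slope $\sqrt n$ outside $\mathcal I$. Let $b_k$ solve $\psi_k(b_k)=M_k'$. Put $c_k=\min_{l\le k}b_l$ and $\delta_0=2\delta/\sqrt n$.

If the first condition in (24) fails at $k$, then $c_k,\dots,c_{k^*-1}$ all lie in $(b,b+(k^*-k)\delta_0)$. If the second fails, then $c_{k^*}\in[b-\delta_0,b]$. In either case, for some integer $N\ge1$, the interval $[b-N\delta_0,b+N\delta_0]$ contains at least $N$ of $c_1,\dots,c_{\bar k}$, counted with multiplicity.

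Any disjoint family of such intervals has total length at most $2\bar k\delta_0$. By the Vitali covering lemma, the nonseparated values have measure at most $10\bar k\delta_0$. Thus, on $\mathcal G$,

$$
P(b\text{ is not separated}\mid\mathcal F,G)\le Cd\,\delta_0\sqrt d\le C\chi^2. \tag{25}
$$

STEP IV. Suppose that $\mathcal G$ holds and $b$ is separated. Let $R$ lie within distance one of some $Y_k'$ with $k\le\bar k$. For every $i$, including $j$, we have $|x_i^\top\zeta|=o(\sqrt n)$. By (22), $\zeta^\top(I-x_ix_i^\top)R\ge n/2$, so $\|(I-x_ix_i^\top)R\|\ge c\sqrt n$. Consequently,
$$\log q_i(R)=n\log\|R\|-n\log\|(I-x_ix_i^\top)R\|$$
is $C\sqrt n$-Lipschitz on each of these balls. So are the logarithms of the weights.

Let $\Psi$ and $\Psi'$ be the one-step residual maps with and without predictor $j$. On each ball, $\Psi'$ has Lipschitz constant at most $Cn\le n^2$. Since $w_i(R)=\{1-w_j(R)\}w_i'(R)$ for $i\ne j$,
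$$\|\Psi(R)-\Psi'(R)\|\le2w_j(R)\|R\|.$$
By (7), (23) and (24), for $C_1$ large,

$$
w_j(Y_k')\le e^{-cs\delta(k^*-k)}\le n^{-5(k^*-k)}\qquad(k<k^*).
$$

Put $\Delta_k=\|Y_k-Y_k'\|$. As long as $k<k^*$ and $\Delta_k\le1/n$, we have $w_{kj}\le2n^{-5(k^*-k)}$ and
$$\Delta_{k+1}\le n^2\Delta_k+n^{1-5(k^*-k)}.$$
Since $\Delta_1=0$, induction gives
$$\Delta_k\le\sum_{i\ge1}n^{-1-3i}\le2n^{-4}\qquad(k\le k^*).$$

The second condition in (24) now gives $1-w_{k^*j}\le n^{-5}$, again for $C_1$ large. Also $M_k\ge s/2$ for $k\le k^*$, so $\hat k>k^*$ by (F1). If $\mathcal E$ holds and $j\notin B$, then (2) and (20) yield

$$
|y_{\hat kj}|\le|\kappa_{k^*j}|+2. \tag{26}
$$

STEP V. It remains to bound $\kappa_{k^*j}=x_j^\top R^*$, where $R^*=\sum_{i\ne j}x_ie_{k^*i}$. We have $Y_{k^*}=R^*+\zeta-x_j\sum_{k<k^*}v_{kj}$. Step IV therefore gives $\|R^*-(Y_{k^*}'-\zeta)\|\le1$.

On $\mathcal E$, we have $\sum_i|\xi_ie_{ki}|\le C\sqrt{nd}$ for every $k\le\hat k$. For $k\le k_0$, this follows from Lemma 3(iii) and $\|\xi_{S\cup B_1}\|\le C\sqrt d$. For $k>k_0$, it follows from $\|e_k\|_1\le C\omega d$. Hence $|\varepsilon^\top R^*|\le C\sqrt{nd}$. Since $\mathbf X_j=(\tau/\sigma)G+(b/\sigma^2)\varepsilon$,

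$$
|\kappa_{k^*j}|\le C(1+H),\qquad H=n^{-1/2}\max_{k\in J}|G^\top(Y_k'-\zeta)|. \tag{27}
$$

Here $J=\{k\le\bar k:M_k'\le3s\}$ is $\mathcal F$-measurable and contains $k^*$.

We control the increments in $H$ by an argument of Jones (1987). For $k<l$ in $J$, use $M_l'\le3s$, the bound $M_i'>s/2$ for $i<l$, inequality (3) and (F1). These give

$$
\|Y_k'-Y_l'\|^2\le\|Y_k'\|^2-\|Y_l'\|^2+2M_l'\sum_{i=k}^{l-1}M_i'\le16\big(\|Y_k'\|^2-\|Y_l'\|^2\big).
$$

Conditionally on $\mathcal F$, the Gaussian process in (27) has bounded variances. Its increments are dominated by those of Brownian motion at the times $16\|Y_k'\|^2/n\le C$. The Sudakov–Fernique inequality and Gaussian concentration thus give $\mathbb E(H^2\mid\mathcal F)\le C$ on $\mathcal G_0$.

Use (26) and (27) when $\mathcal G$ holds and $b$ is separated. Otherwise use (19). With (25), we obtain

$$
\mathbb E\big[y_{\hat kj}^2\,\mathbf 1\{\mathcal E,\ j\notin B\}\big]\le C+C(d^{-1}+\chi^2)\log n. \tag{28}
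$$

Summing over $j\in S$ and applying (19) and Markov's inequality proves the theorem. ∎

**Proof of Theorem 3:** Steps I and II of the preceding proof apply to SMS without change. On $\mathcal G$, the runs with and without $j$ choose the same predictor at every step $k<k^*$, since $M_k'>\psi_k(b)>s/2$. Their residuals therefore agree through step $k^*$.

The conditional law of $b$ is continuous and each $\psi_k$ is strictly increasing. Hence $\psi_{k^*}(b)>M_{k^*}'$ almost surely, and SMS gives weight one to $j$ at step $k^*$. Thus (26) holds without the separation condition (24).

Step V is unchanged, and it gives (28) without the term $\chi^2$. By (19), $\|e_{\hat k}\|^2=O_p(d)$, as required. ∎
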